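# Stability of Hierarchical LQR Control of Linear Multi-Agent Systems via One Eigenvector Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jing, Bai, George and Chakrabortty approximate the linear quadratic regulator (LQR) of a multi-agent system (MAS) by solving one Riccati equation per cluster and adding a coupling term. Their main theorem states that this controller is stabilizing if the plant is controllable and each cluster is observable through its own cost. We prove the theorem by substituting a closed-loop eigenvector into the cluster Riccati equations. The proof consists of one scalar identity and the definition of observability. It uses no invariance principle, Lyapunov theorem or stability result from LQR theory. Under the same assumptions, we rederive their performance theorems. We also show that one of their auxiliary trace estimates is false as stated, and replace it. When the cluster state weights are positive definite, the replacement bounds the optimality gap without reference to the centralized Riccati solution.

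## I. Introduction

The LQR gain of a large MAS comes from a Riccati equation whose size grows with the number of agents. Hierarchical designs avoid this equation by computing small local regulators and coupling them through a modified input weight. Nguyen et al. [2] treated identical agents in this way. Bai et al. [3] and Jing et al. [1] treated heterogeneous agents, whose local regulators can be learned from data. The resulting controller is generally suboptimal for the prescribed cost, so its stability needs proof. That guarantee is [1, Theorem 1]. We regard it as the main theorem of [1], since the performance analysis there depends on it.

In this paper we prove the theorem at full strength by a direct computation. At a closed-loop eigenvector whose eigenvalue has nonnegative real part, the local Riccati equation says that three nonnegative numbers sum to zero. They must all vanish, and this contradicts observability.

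The earlier arguments known to us take one of three routes.

1. The proof in [1] uses positive definiteness of the Riccati solution to build a Lyapunov function. It then applies LaSalle's principle and identifies the invariant set by differentiating the output.
2. The proof of [2, Theorem 1], which adapts to the present setting, constructs a second LQR problem for which the controller is optimal, and checks that problem's hypotheses. Stability is left to the general LQR theorem.
3. The textbook route forms a closed-loop Lyapunov equation, verifies detectability of a closed-loop pair, and applies the semidefinite Lyapunov lemma [4, Ch. 3].

Our proof needs none of these intermediate constructions or theorems. Its device, however, is classical. Testing on eigenvectors goes back at least to Hautus [5], and it is how the lemma in the third route is usually proved. Relative to that route, the simplification is the removal of intermediate steps, and we claim no new stability principle. The theorem itself is a form of the LQR gain margin of Safonov and Athans [6].

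We also shorten the performance analysis of [1], which invokes a Riccati comparison result [7], a Lyapunov trace estimate [8] and a series of eigenvalue inequalities. Completing the square and one trace identity suffice. Both tools are standard; see [7]–[9]. One statement, [1, Lemma 1(ii)], cannot be recovered because it is false. We give a counterexample and a valid substitute.

Section II recalls the model and the controller. Section III states the stability theorem, Section IV treats performance, and Section V concludes. The proofs are collected in the appendix.

**Notation.** Matrices are real, and $v^*$ is the conjugate transpose of a complex vector $v$. We write $X\succeq0$ ($X\succ0$) if $X$ is symmetric positive semidefinite (definite). The symbols $X^+$, $\|X\|$, $\|X\|_F$ and $\sigma_l(X)$ denote the Moore–Penrose inverse, spectral norm, Frobenius norm and least nonzero singular value. For $X\succ0$, we put $\operatorname{cond}(X)=\lambda_{\max}(X)/\lambda_{\min}(X)$ and $\|w\|_X^2=w^\top Xw$. A matrix is Hurwitz if all its eigenvalues have negative real part. References to [1] are to its arXiv text.

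## II. Problem Formulation

We use the setting of [1]. Stacking $N$ agents $\dot x_i=A_ix_i+B_iu_i$ gives

$$\dot x=\mathcal Ax+\mathcal Bu,\qquad \mathcal A=\operatorname{diag}\{A_i\},\quad \mathcal B=\operatorname{diag}\{B_i\}.\tag{1}$$

The cost from $x(0)=x_0$ is

$$J(x_0,u)=\int_0^\infty (x^\top Qx+u^\top Ru)\,dt,\qquad Q=\bar Q+G\otimes\tilde Q.\tag{2}$$

Here $\bar Q\succeq0$ and $R\succ0$ are block diagonal with one block per agent, $\tilde Q\succeq0$, and $G$ is the Laplacian of a weighted undirected graph.

Partition the agents into $s$ clusters. Write $G=G_1+G_2$, where $G_1$ and $G_2$ are the Laplacians of the edges within and between clusters, respectively. Then $Q=\hat Q+E$, where

$$\hat Q=\bar Q+G_1\otimes\tilde Q\succeq0,\qquad E=G_2\otimes\tilde Q\succeq0.$$

The matrices $\mathcal A,\mathcal B,\hat Q,R$ are block diagonal with respect to the clusters. The subscript $j$ denotes the block of cluster $j$.

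**Assumption 1.** $(\mathcal A,\mathcal B)$ is a controllable pair, and $(Q^{1/2},\mathcal A)$ is an observable pair.

**Assumption 2.** Every cluster pair $(\hat Q_j^{1/2},\mathcal A_j)$ is observable. Equivalently, $\hat Q^{1/2}\mathcal A^kv=0$ for all $k\ge0$ only if $v=0$.

For weights $Q_0\succeq0$ and $R_0\succ0$, consider the Riccati equation

$$X\mathcal A+\mathcal A^\top X+Q_0-X\mathcal BR_0^{-1}\mathcal B^\top X=0.\tag{3}$$

If $(\mathcal A,\mathcal B)$ is controllable and $(Q_0^{1/2},\mathcal A)$ is observable, then (3) has exactly one positive semidefinite solution, and that solution is positive definite [4], [9]. As in [1], this fact makes the controllers well defined. It does not enter the stability argument.

Let $P$ be the solution for the weights $(Q,R)$, and put $K=R^{-1}\mathcal B^\top P$. Solving the cluster equations separately gives $\mathcal P=\operatorname{diag}\{\mathcal P_1,\dots,\mathcal P_s\}$, which satisfies

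$$\mathcal P\mathcal A+\mathcal A^\top\mathcal P+\hat Q-\mathcal P\mathcal BR^{-1}\mathcal B^\top\mathcal P=0.\tag{4}$$

The hierarchical controller of [1] is

$$u_h=-K_hx,\qquad K_h=(R^{-1}+\tilde R)\mathcal B^\top\mathcal P,\tag{5}$$

with the least squares coupling matrix

$$\tilde R=(\mathcal P\mathcal B)^+E\,\big((\mathcal P\mathcal B)^+\big)^\top\succeq0.\tag{6}$$

We write $\mathcal A_s=\mathcal A-\mathcal BK_h$ for the closed-loop matrix.

## III. Stability of the Hierarchical Controller

The last sentence of the following theorem is [1, Theorem 1]. The proof is in Section VI.

**Theorem 1.** Let Assumption 2 hold, let $\mathcal P\succeq0$ solve (4), and let $\tilde R\succeq0$ be arbitrary. Then $\mathcal A_s$ is Hurwitz. In particular, under Assumptions 1 and 2, the MAS (1) with the controller (5)–(6) is globally exponentially stable, and hence globally asymptotically stable. ∎

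**Remark 1.** The same proof works if the cluster pairs are only detectable, that is, if $\hat Q^{1/2}$ annihilates no eigenvector of $\mathcal A$ whose eigenvalue has nonnegative real part. The proof does not use the sizes of the blocks, so it also covers agents of unequal dimensions, as in [1, Remark 1].

## IV. Performance of the Hierarchical Controller

Throughout this section, $\tilde R$ is given by (6).

### A. Relationship Between the Costs

Let $\mathcal J$ be the cost (2) with $Q$ and $R$ replaced by

$$\mathcal Q=\hat Q+\mathcal P\mathcal B\tilde R\mathcal B^\top\mathcal P,\qquad \mathcal R=(R^{-1}+\tilde R)^{-1}.$$

Put $W=(K_h-K)^\top R(K_h-K)$. By Theorem 1, the integral $V=\int_0^\infty e^{\mathcal A_s^\top t}We^{\mathcal A_st}\,dt\succeq0$ converges. It is the unique solution of

$$\mathcal A_s^\top V+V\mathcal A_s+W=0.\tag{7}$$

The next result contains [1, Theorems 3 and 4].

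**Theorem 2.** Let Assumptions 1 and 2 hold.

(i) The feedback $u_{\rm opt}=-Kx$ minimizes $J$, the feedback $u_h$ minimizes $\mathcal J$, and

$$\mathcal J(x_0,u_h)=x_0^\top\mathcal Px_0\le x_0^\top Px_0=J(x_0,u_{\rm opt})\le J(x_0,u_h).$$

(ii) The gap $J(x_0,u_h)-J(x_0,u_{\rm opt})$ equals $x_0^\top Vx_0$. If $x_0$ is random with mean zero and covariance $\sigma^2I$, the expected gap is $\sigma^2\operatorname{tr}(V)$. ∎

### B. Relationship Between the Cut and the Optimality Gap

Define

$$c=\operatorname{tr}(G_2)\operatorname{tr}(\tilde Q),\qquad f_1=\frac{c^2\,\lambda_{\max}(R)}{\lambda_{\min}^2(\mathcal P)\,\sigma_l^2(\mathcal B)}.$$

The number $c=\operatorname{tr}(E)$ is proportional to the total weight of the edges between clusters. The quantity $f_1$ is the same as in [1].

**Theorem 3.** Let Assumptions 1 and 2 hold.

(i) If $\hat Q\succ0$, then

$$\operatorname{tr}(V)\le\frac{\lambda_{\max}(\mathcal P)\operatorname{cond}(\mathcal P)}{\lambda_{\min}(\hat Q)}\,\min\{\operatorname{tr}(W),\ c+f_1\}.$$

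(ii) Even if $\hat Q$ is singular, $\operatorname{tr}(W)\le\operatorname{cond}(\mathcal P)\,(c+f_1)$. ∎

Since $\hat Q\succeq\bar Q$, part (i) contains [1, Lemma 1(i)], which assumes $\bar Q\succ0$. The bounds in terms of $c+f_1$ do not involve $P$. They support the use in [1] of $\operatorname{tr}(G_2)$ and $\operatorname{cond}(\mathcal P)$ as criteria for choosing clusters.

### C. A Counterexample

Theorem 3(ii) replaces [1, Lemma 1(ii)], which asserts that $\operatorname{tr}(W)\le f_1+f_2$ with

$$f_2=\big[\lambda_{\max}(P)-\lambda_{\min}(\mathcal P)\big]\left[\operatorname{tr}(\mathcal BR^{-1}\mathcal B^\top)+\frac{c\,\|\mathcal B\|^2}{\lambda_{\min}^2(\mathcal P)\,\sigma_l^2(\mathcal B)}\right].$$

The derivation there bounds an expression quadratic in $P-\mathcal P$ by only the first power of $\lambda_{\max}(P-\mathcal P)$. The following example shows that the assertion itself fails.

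**Example 1.** Take two identical agents, each forming its own cluster, with

$$A_i=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad B_i=\begin{pmatrix}0\\1\end{pmatrix},\quad G=G_2=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Let $R=100I_2$, $\bar Q=I_2\otimes\operatorname{diag}\{100,2300\}$ and $\tilde Q=\operatorname{diag}\{150,0\}$. Both assumptions hold. Substitution in (4) and (6) gives

$$\mathcal P_j=100\begin{pmatrix}5&1\\1&5\end{pmatrix},\qquad \tilde R=\frac{150}{2600^2}\,G.$$

Thus $\lambda_{\min}(\mathcal P)=400$, $c=300$ and $f_1=56.25$.

The orthogonal coordinates $(x_1\pm x_2)/\sqrt2$ and $(u_1\pm u_2)/\sqrt2$ turn $G$ into $\operatorname{diag}\{0,2\}$ and decouple the problem. In the sum coordinates, the block of $P$ is $\mathcal P_1$ and the two gains agree. In the difference coordinates, the state weight is $\operatorname{diag}\{400,2300\}$, and the blocks of $P$, $K$ and $K_h$ are, respectively,

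$$100\begin{pmatrix}2\sqrt{27}&2\\2&\sqrt{27}\end{pmatrix},\qquad \big(2,\ \sqrt{27}\big),\qquad \frac{679}{676}\,(1,\ 5).$$

Hence $\lambda_{\max}(P)\le300\sqrt{27}<1600$, and $f_2<1200\,(0.02+300/400^2)=26.25$. Comparing the first entries of the gains yields

$$\operatorname{tr}(W)\ge100\,(673/676)^2>99>82.5>f_1+f_2.$$

## V. Conclusion

Under the assumptions of [1], stability of the hierarchical controller follows from evaluating the local Riccati equation at a closed-loop eigenvector. Completing the square then gives the performance theorems of [1]. When the cluster state weights are positive definite, one trace identity bounds the expected optimality gap in terms of the cut weight and cluster-level data.

## VI. Appendix

*Proof of Theorem 1:* Suppose $\mathcal A_sv=\lambda v$ with $\operatorname{Re}\lambda\ge0$, and put $y=\mathcal B^\top\mathcal Pv$. Then $\mathcal Av=\lambda v+\mathcal B(R^{-1}+\tilde R)y$. Multiplying (4) by $v^*$ on the left and $v$ on the right therefore gives

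$$2(\operatorname{Re}\lambda)\,v^*\mathcal Pv+v^*\hat Qv+y^*(R^{-1}+2\tilde R)y=0.$$

All three terms are nonnegative and $R^{-1}+2\tilde R\succ0$, so $\hat Q^{1/2}v=0$ and $y=0$. Thus $\mathcal Av=\lambda v$, and $\hat Q^{1/2}\mathcal A^kv=\lambda^k\hat Q^{1/2}v=0$ for every $k\ge0$. Assumption 2 forces $v=0$, so $\lambda$ is not an eigenvalue of $\mathcal A_s$. ∎

*Proof of Theorem 2:* If a symmetric $X$ solves (3), then along any trajectory of (1),

$$x^\top Q_0x+u^\top R_0u+\frac{d}{dt}(x^\top Xx)=\|u+R_0^{-1}\mathcal B^\top Xx\|_{R_0}^2.\tag{8}$$

When $x(t)\to0$, integration gives

$$\int_0^\infty(x^\top Q_0x+u^\top R_0u)\,dt=x_0^\top Xx_0+\int_0^\infty\|u+R_0^{-1}\mathcal B^\top Xx\|_{R_0}^2\,dt.\tag{9}$$

We check that $x(t)\to0$ for all relevant inputs. For $u_h$ this is Theorem 1. For $u_{\rm opt}$, the same proof applies with $(P,Q,0)$ in place of $(\mathcal P,\hat Q,\tilde R)$, using Assumption 1.

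For any other input with finite $J$ or finite $\mathcal J$, both $u$ and $\hat Q^{1/2}x$ are square integrable, because $Q\succeq\hat Q$ and $\mathcal Q\succeq\hat Q$. By pole placement for observable pairs [4, Ch. 3], there is an $L$ such that $\mathcal A-L\hat Q^{1/2}$ is Hurwitz. Then

$$\dot x=(\mathcal A-L\hat Q^{1/2})x+(L\hat Q^{1/2}x+\mathcal Bu)$$

is a Hurwitz system with a square integrable input, so $x(t)\to0$.

Now apply (9) to three triples $(X,Q_0,R_0)$, each of which satisfies (3).

- The triple $(P,Q,R)$ shows that $u_{\rm opt}$ minimizes $J$, with value $x_0^\top Px_0$. It also shows that the excess cost of $u_h$ is $\int_0^\infty x^\top Wx\,dt=x_0^\top Vx_0$.
- The triple $(\mathcal P,\mathcal Q,\mathcal R)$ shows that $u_h$ minimizes $\mathcal J$, with value $x_0^\top\mathcal Px_0$.
- The triple $(\mathcal P,\hat Q,R)$, together with $Q\succeq\hat Q$, gives $J(x_0,u_{\rm opt})\ge x_0^\top\mathcal Px_0$.

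Finally, $\mathbb E(x_0^\top Vx_0)=\operatorname{tr}\big(V\,\mathbb E(x_0x_0^\top)\big)=\sigma^2\operatorname{tr}(V)$. ∎

*Proof of Theorem 3:* We repeatedly use that $\lambda_{\min}(X)\operatorname{tr}(Y)\le\operatorname{tr}(XY)\le\lambda_{\max}(X)\operatorname{tr}(Y)$ for $X,Y\succeq0$. Put $S=\mathcal P^{-1}$ and $H=-(\mathcal A_sS+S\mathcal A_s^\top)$. Multiplying (4) by $S$ on both sides gives

$$H=S\hat QS+\mathcal B(R^{-1}+2\tilde R)\mathcal B^\top\succeq\frac{\lambda_{\min}(\hat Q)}{\lambda_{\max}^2(\mathcal P)}\,I\succeq0.$$

By cyclicity of the trace,

$$\mathcal A_s^\top X+X\mathcal A_s+Y=0\quad\Longrightarrow\quad\operatorname{tr}(HX)=\operatorname{tr}(SY).\tag{10}$$

Applying (10) to (7), we obtain

$$\frac{\lambda_{\min}(\hat Q)}{\lambda_{\max}^2(\mathcal P)}\operatorname{tr}(V)\le\operatorname{tr}(SW)\le\frac{\operatorname{tr}(W)}{\lambda_{\min}(\mathcal P)}.\tag{11}$$

Next, let $D=\tilde R\mathcal B^\top\mathcal P$ and $\Delta=P-\mathcal P$. Theorem 2(i) gives $\Delta\succeq0$. Write (8) with $u=u_h$ for the triples $(P,Q,R)$ and $(\mathcal P,\hat Q,R)$, and subtract. Since the state is arbitrary,

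$$\mathcal A_s^\top\Delta+\Delta\mathcal A_s+(E+D^\top RD-W)=0.$$

As $\operatorname{tr}(H\Delta)\ge0$, a second application of (10) yields

$$\operatorname{tr}(SW)\le\operatorname{tr}\big(S(E+D^\top RD)\big)\le\frac{c+\lambda_{\max}(R)\|D\|_F^2}{\lambda_{\min}(\mathcal P)}.$$

With $Z=\mathcal P\mathcal B$, we have $D=Z^+E\,ZZ^+$, where $ZZ^+$ is an orthogonal projection. Hence $\|D\|_F\le\|Z^+\|\,\|E\|_F\le c/\sigma_l(Z)$. The matrices $Z$ and $\mathcal B$ have the same kernel, and $\|Zw\|\ge\lambda_{\min}(\mathcal P)\|\mathcal Bw\|$ for all $w$. Thus $\sigma_l(Z)\ge\lambda_{\min}(\mathcal P)\sigma_l(\mathcal B)$, and

$$\operatorname{tr}(SW)\le\frac{c+f_1}{\lambda_{\min}(\mathcal P)}.\tag{12}$$

Part (i) follows from (11) and (12). Part (ii) follows from (12) and $\operatorname{tr}(W)\le\lambda_{\max}(\mathcal P)\operatorname{tr}(SW)$. ∎
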